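# Accurate Fair Prediction from Cluster Causal Graphs Is Intractable: Clusters of Two Variables Encode Every Boolean Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal graphs over clusters of variables have been proposed as an easier route to causal discovery, and through it to interventional fairness. We determine which cluster graphs are compatible with cluster-level conditional independences, and what it costs to find them. Our main theorem shows that cluster Markov equivalence classes are universal: the solutions of any satisfiable Boolean circuit appear as the edge orientations of one class. This holds with no latent variables, two variables per cluster, and degree six. Hence, unless NP = RP, no efficient learner that guarantees interventional fairness beats trivial randomization in the worst case, even if it knows the observational distribution and a perfect predictor is fair in the whole class. Unconditionally, orienting one edge can require exponentially many cluster-level tests at degree four, where polynomially many variable-level tests suffice. We also characterize the equivalence class exactly, obtain the smallest valid list of adjustment sets, and show that edge orientation is $\Sigma_2^p$-complete when cluster sizes are given.

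## 1 Introduction

A predictor is interventionally fair if intervening on the sensitive features leaves its distribution unchanged (Salimi et al., 2019). Data determine the causal graph only up to a Markov equivalence class (MEC), so recent methods work with a graph that represents this class (Zuo et al., 2024; Li et al., 2024).

Chikahara (2026) carries this approach over to clusters of variables. That method learns a cluster CPDAG with the CLOC algorithm (Anand et al., 2025), lists possible adjustment sets, and penalizes the worst unfairness over the list. Its motivation is that a smaller graph should be easier to learn. The list matters in both directions: a missing set can void the fairness guarantee, and a superfluous set can cost accuracy.

This raises a question: *can a learner efficiently impose just those fairness constraints that the cluster-level independences require?* For sparse graphs over single variables it can (Meek, 1995a; Spirtes et al., 2000; Maathuis et al., 2009). We show that this fails as soon as variables are grouped in pairs. Our **key contributions** are as follows.

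- We characterize the cluster MEC without restricting the structure inside clusters, and we enumerate its adjustment sets exactly (Theorem 3.1, Proposition 3.2).
- We prove that cluster MECs encode arbitrary Boolean circuits (Theorem 3.3). Finding even one member of a bounded-degree class is NP-hard. In general, edge orientation is $\Sigma_2^p$-complete (Theorem 3.5).
- We prove a tight limit on the accuracy of efficient fair learners, whether or not they use a graph (Theorem 3.6).
- We prove that $d$ clusters can require $2^{\Omega(d)}$ independence tests at constant degree and cluster size (Theorem 3.7).

## 2 Preliminaries

### 2.1 Problem Setup

Discrete features $\mathbf x$ are generated by a structural causal model (SCM) with observational distribution $P$. They are partitioned into $d$ clusters, one of which is the sensitive cluster $A$. Lower-case letters denote variables and capitals denote clusters. We take the set of admissible features to be empty, as in the main experiments of Chikahara (2026).

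A possibly randomized binary predictor $h$ is **$\varepsilon$-fair** in the SCM if, for all values $a,a'$ of $A$,
$$\bigl|\Pr(h=1\mid do(A=a))-\Pr(h=1\mid do(A=a'))\bigr|\le\varepsilon .$$
Interventional fairness is the case $\varepsilon=0$.

### 2.2 Cluster Causal Graphs

Let $G$ be a directed acyclic graph (DAG) whose variables are partitioned into clusters. Its quotient $D(G)$ has an edge $X\to Y$ between distinct clusters if some variable of $X$ is a parent of some variable of $Y$. If $D(G)$ is acyclic, we call $G$ **admissible** and $D(G)$ its **cluster DAG**. Unless stated otherwise, degree means the number of neighbors in the quotient.

A **triple** $(X,Y,T)$ consists of an unordered pair of distinct clusters $X,Y$ and a set $T$ of other clusters. Let $\operatorname{Dep}(G)$ be the set of triples for which some variable of $X$ is d-connected to some variable of $Y$ given all variables of $T$. It determines every d-separation between sets of clusters.

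We use the three assumptions of Anand et al. (2025) and Chikahara (2026), expressed through the variable-level graph.

**Assumption 2.1.** (i) The SCM has a DAG $G$ and no latent confounders. (ii) $G$ is admissible. (iii) $P$ is *cluster-faithful* to $G$: every triple in $\operatorname{Dep}(G)$ is a conditional dependence of $P$.

Cluster-level tests then reveal exactly $\mathcal J=\operatorname{Dep}(G)$. The **cluster MEC** is
$$\mathcal M(\mathcal J)=\{D(G') : G'\text{ admissible},\ \operatorname{Dep}(G')=\mathcal J\}.$$
Its members share one skeleton (Lemma A.1). The **cluster CPDAG** directs the edges on which all members agree and leaves the others undirected.

This definition leaves the cluster sizes of $G'$ free. One may instead require $G'$ to have the variables of $G$. All our lower bounds hold under both conventions, because we construct members on a fixed variable set and exclude non-members for all sizes.

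## 3 Main Results

### 3.1 Challenges in Cluster MECs

An ordinary MEC imposes one kind of disjunction on the causal order: an unshielded non-collider must *precede* at least one of its two neighbors. Clusters also allow the opposite kind. A dependence may have two alternative explanations inside the clusters, each requiring a different parent of a cluster $K$. Then $K$ must *follow* at least one of two neighbors.

We first describe all such requirements, and then show that these two kinds suffice to simulate a circuit. Appendix A contains the proofs.

### 3.2 Exact Adjustment Set Enumeration

Fix a total order $\prec$ on the clusters. A **word** is a sequence of at least two clusters in which consecutive letters differ. A **factor** is a contiguous subword, possibly the whole word. An interior position is a **peak** if its letter is later under $\prec$ than both neighboring letters.

A word **explains** $(X,Y,T)$ if its ends are $X,Y$ and its peaks are exactly the interior positions with letters in $T$. It is **safe** for $\mathcal J$ if every triple explained by one of its factors belongs to $\mathcal J$.

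**Theorem 3.1.** *For a set $\mathcal J$ of triples and an order $\prec$, the following are equivalent.*

1. *Some admissible $G$ has $\operatorname{Dep}(G)=\mathcal J$, and $\prec$ is a topological order of $D(G)$.*
2. *Every triple of $\mathcal J$ is explained by a safe word.*

*Consequently, $\mathcal M(\mathcal J)$ can be computed with at most $d^2 2^d$ cluster-level tests and $2^{O(d\log d)}$ further steps, regardless of the number of variables.*

Let $\mathcal Z(\mathcal J)=\{\operatorname{pa}_D(A):D\in\mathcal M(\mathcal J)\}$. The formula below is the truncated factorization of Anand et al. (2023). We add its uniqueness.

**Proposition 3.2.** *Under Assumption 2.1 with $P>0$, the parent set $Z=\operatorname{pa}_{D(G)}(A)$ is the unique set of neighbors of $A$ such that, for all $a$ and $\mathbf x$,*
$$P(\mathbf x\mid do(A=a))=\mathbf 1[\mathbf x_A=a]\,\frac{P(\mathbf x)}{P(a\mid \mathbf x_Z)}.\tag{1}$$
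*Hence $\mathcal Z(\mathcal J)$ is the smallest list of neighbor sets that contains a set satisfying (1) for every such SCM with dependences $\mathcal J$.*

Enforcing fairness under (1) for every $Z\in\mathcal Z(\mathcal J)$ therefore guarantees fairness. The parent sets need no augmentation, and no cluster has to be split. The difficulty lies in computing the list.

### 3.3 Universality of Cluster MECs

Given clusters $B_i,M_i,\bar B_i$ for $i=1,\dots,n$, say that a cluster DAG **encodes** $\alpha\in\{0,1\}^n$ if it contains
$$B_i\to M_i\to\bar B_i\ \text{ when }\alpha_i=1,\qquad B_i\leftarrow M_i\leftarrow\bar B_i\ \text{ when }\alpha_i=0 .$$

**Theorem 3.3 (Universality).** *From a Boolean circuit $\varphi$ with $n$ inputs and size $m\ge n$, one can construct in polynomial time a partitioned DAG $G^*$ with $O(m)$ clusters. Each cluster has at most two variables and degree at most six, and each variable has at most three parents. If $\varphi$ is satisfiable, then $\mathcal J=\operatorname{Dep}(G^*)$ has the following properties.*

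1. *Every member of $\mathcal M(\mathcal J)$ encodes a satisfying assignment.*
2. *Every satisfying assignment $\alpha$ is encoded by $D(G_\alpha)$ for an admissible $G_\alpha$ on the variables of $G^*$ with $\operatorname{Dep}(G_\alpha)=\mathcal J$.*
3. *Every distribution that is Markov and faithful to $G^*$ is Markov and cluster-faithful to all these $G_\alpha$.*

The graph $G^*$ need not be admissible. It lets us describe the dependences and the distribution without knowing a solution of $\varphi$.

**Corollary 3.4.** *The following hold for cluster size at most two and degree at most six.*

1. *Deciding whether an edge of the cluster CPDAG is undirected is NP-hard, even when the true variable-level DAG is given.*
2. *Unless P = NP, no polynomial-time algorithm with an exact cluster-level independence oracle always outputs a member of the cluster MEC.*

With singleton clusters and bounded degree, the PC algorithm solves both problems in polynomial time (Spirtes et al., 2000). The threshold in cluster size is therefore exact. Without bounds on size and degree, orientation is complete for the second level of the polynomial hierarchy.

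**Theorem 3.5.** *Given an admissible $G$ and an edge of $D(G)$, it is $\Sigma_2^p$-complete to decide whether some admissible $G'$ on the same variables has $\operatorname{Dep}(G')=\operatorname{Dep}(G)$ and reverses that edge. The problem remains $\Sigma_2^p$-hard when cluster sizes are free.*

*Remark (Local parent criteria).* Theorem 3.5 of Chikahara (2026) gives two conditions, stated as necessary and sufficient, for a set of undirected neighbors of $A$ to be a possible parent set. The empty set meets both vacuously. Apply Theorem 3.3 to a one-input tautology and take $A=M_1$. Both $B_1$ and $\bar B_1$ are undirected neighbors, yet every member makes one of them a parent. So sufficiency fails for $\mathcal M(\mathcal J)$. The example does not affect necessity, which is the direction needed to avoid missing the true parent set.

### 3.4 Limits of Efficient Fair Learning

A learner might avoid graphs altogether. Part 3 of Theorem 3.3 shows that this does not help.

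We give the learner the partition, the sensitive cluster, and a feature $y^\star$ that equals the outcome. It also receives $P$ exactly, as a Bayesian network with rational tables that need not be causal, and an oracle for all conditional independences of $P$. It outputs a randomized circuit $h$.

Call an instance **conflict-free** if the cluster of $y^\star$ is a parent of $A$ in every member of the cluster MEC. In that case $h=y^\star$ has zero error and is exactly fair in every compatible SCM.

**Theorem 3.6.** *Fix $\varepsilon\in[0,1)$ and $\eta>0$. Unless NP = RP, no randomized polynomial-time learner has both of the following properties, even for binary features, cluster size at most two, and degree at most six.*

1. ***Fairness.*** *For every SCM satisfying Assumption 2.1, the output is $\varepsilon$-fair in that SCM with probability at least $0.9$.*
2. ***Accuracy.*** *On conflict-free instances, $P(h\ne y^\star)\le\frac{1-\varepsilon}{2}-\eta$ with probability at least $0.9$.*

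The constant is optimal. Returning $y^\star$ with probability $\varepsilon$ and a fair coin otherwise is always $\varepsilon$-fair and has error $(1-\varepsilon)/2$. For exact fairness, the worst-case error of efficient learners is thus that of a coin flip, while an unrestricted learner achieves zero.

*Remark (Scope).* The SCMs in this proof are cluster-faithful but need not be faithful at the variable level. Theorem 3.6 makes no claim under that stronger assumption. Our other lower bounds concern only graphs and hold under it as well.

### 3.5 Number of Independence Tests

The last bound needs no complexity assumption. A cluster-level test may query any three disjoint sets of clusters.

**Theorem 3.7.** *Let $d=3n+4$. Consider an adaptive randomized algorithm that uses cluster-level tests to decide, with success probability at least $2/3$, whether a given edge at $A$ is undirected in the cluster CPDAG. On some instance it makes at least $2^n/3$ tests in expectation. This holds even if the skeleton is known, clusters have at most three variables, and both the cluster DAG and the variable-level DAG have degree at most four.*

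On these instances, under variable-level faithfulness, PC recovers the variable-level CPDAG with $O(d^6)$ tests. That graph determines $\mathcal J$, and hence the cluster CPDAG. Restricting tests to clusters thus raises their number from polynomial to $2^{\Theta(d)}$.

## 4 Related Work

**Cluster Causal Graphs.** Parviainen and Kaski (2017) showed that independences among groups need not be those of a DAG over the groups. Wahl et al. (2024) showed that adjacency faithfulness survives grouping and exhibited non-local violations of faithfulness. Anand et al. (2025) introduced cluster CPDAGs with independence arcs and marks, and present CLOC as sound and complete. Its running time, as quoted by Chikahara (2026, Appendix E.5), is polynomial at bounded degree. By Theorem 3.7, no algorithm has all these properties with respect to $\mathcal M(\mathcal J)$. This leaves room for completeness with respect to a coarser class defined by arcs and marks.

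**Complexity of Causal Discovery.** Chickering et al. (2004) proved that finding a minimal Bayesian network is NP-hard when the distribution need not be faithful to a DAG. Claassen et al. (2013) showed that faithful bounded-degree models are learnable in polynomial time, even with latent variables. Corollary 3.4 shows that this guarantee does not survive pairing variables. Wang and Zhou (2026) proved that complete orientation is NP-hard with latent variables and background knowledge. Our results use neither.

**Techniques.** Hiding a single independence statement follows Zhang et al. (2024) and Franquesa Monés et al. (2026). Their bounds are exponential in a clique size, whereas the graphs of Theorem 3.7 have cliques of size at most three. Encoding tautologies by connecting paths appears in Mogensen (2023), for local independence graphs. The hardness of disjunctive order constraints goes back to Opatrny (1979). The main new step here is to realize such constraints by pairs of variables with one common distribution (Lemma A.2).

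## 5 Conclusion

Cluster-level independences determine a smallest list of adjustment sets, and Theorem 3.1 computes it. In the worst case, this list cannot be found efficiently, and no efficient learner that guarantees fairness recovers the accuracy it permits. Conservative lists, such as all subsets of the neighbors of $A$, remain valid, and our bounds do not contradict good performance on typical data.

Two questions remain open: the exact complexity of orientation when cluster sizes are free, and whether Theorem 3.7 holds for clusters of size two.

## Appendix A: Proofs

### A.1 Graphical Notions

A walk may repeat vertices and edges. It is **open** given $T$ if each interior occurrence of a variable is a collider exactly when its cluster lies in $T$. By the walk form of d-separation (Shachter, 1998), $(X,Y,T)\in\operatorname{Dep}(G)$ if and only if an open walk joins $X$ to $Y$. Passing to a subwalk, we may take it to be **trimmed**, meaning that its interior avoids $X$ and $Y$.

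Parts (a) and (b) below are the cluster forms of known tests (Ramsey et al., 2006; Wahl et al., 2024).

**Lemma A.1.** *Let $G$ be admissible, $D=D(G)$, and $\mathcal J=\operatorname{Dep}(G)$.*

*(a) $X$ and $Y$ are adjacent in $D$ if and only if $(X,Y,T)\in\mathcal J$ for all $T$.*

*(b) Let $X,Y$ be nonadjacent with a common neighbor $K$. If $(X,Y,T)\in\mathcal J$ whenever $K\in T$, then $D$ contains $X\to K\leftarrow Y$. If $(X,Y,T)\in\mathcal J$ whenever $K\notin T$, then it does not.*

*(c) If $(U,V,T)\notin\mathcal J$ and $(U,V,T\cup\{K\})\in\mathcal J$, then $K$ has a parent outside $T\cup\{V\}$.*

*Proof.* An edge is always open. Now let $X,Y$ be nonadjacent, with $X$ before $Y$ in a topological order. We claim that $(X,Y,\operatorname{pa}(Y))\notin\mathcal J$.

Suppose a trimmed open walk starts in $Y$. If its first edge points into $Y$, the next vertex is a conditioned non-collider, which is impossible. Otherwise its maximal directed initial segment ends in $X$ or at a collider in $\operatorname{pa}(Y)$. Both precede $Y$, a contradiction. This proves the claim and (a).

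In the first case of (b), the claim gives $K\notin\operatorname{pa}(Y)$. So $K$ follows $Y$, and hence also $X$. In the second case it gives $K\in\operatorname{pa}(Y)$.

For (c), take a trimmed walk that is open given $T\cup\{K\}$. It is not open given $T$, so it has a collider in $K$. The two neighboring positions are non-colliders or endpoints, so their clusters are parents of $K$ outside $T$. Only one position of the walk lies in $V$. ∎

### A.2 Theorem 3.1 and Proposition 3.2

*Proof of Theorem 3.1.* $(2\Rightarrow1)$ For each triple of $\mathcal J$, choose a safe word explaining it. Create a path of fresh variables with these cluster labels, oriented by $\prec$. Let $G$ be the disjoint union of the paths, plus an isolated variable in each cluster. Colliders in $G$ have no children, so a subpath is d-connecting exactly when the corresponding factor explains the triple. Thus $\operatorname{Dep}(G)=\mathcal J$.

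$(1\Rightarrow2)$ Take a trimmed open walk for $(X,Y,T)$, and contract each maximal run within a cluster to one letter. A run in a cluster of $T$ consists of colliders. Two colliders cannot be consecutive, so this run is a single collider and gives a peak. An interior run outside $T$ has no collider. Its two bounding edges therefore cannot both point inward, and it does not give a peak. Hence the word explains $(X,Y,T)$.

Suppose a factor explains $(X',Y',T')$. Take the subwalk from the end of its first run to the start of its last run. The colliders of this subwalk are exactly the peaks of the factor, so it is open given $T'$. Hence the word is safe.

*Algorithm.* Query all triples. For each order and each $(X,Y,T)\in\mathcal J$, build words from $X$ letter by letter, keeping the peaks exactly at the interior letters in $T$. A factor of such a word explains a triple $(X',Y',T')$ exactly when its ends are $X',Y'$ and $T'$ agrees with $T$ on its interior letters. It suffices to check factors whose end letters do not recur inside, since any other explaining factor contains one of these for the same triple.

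Record the letters seen so far in order of last occurrence. When $Y'$ is appended, the new factors to check start at the last occurrences of the letters $X'$ seen since the previous $Y'$, or since the start if $Y'$ is new. Their interior letters are those more recent than $X'$. The record determines these sets. It also determines the last two letters, which the peak condition needs.

Finding a safe word is therefore a reachability problem on $O(d!)$ records, and each transition takes $2^{O(d)}$ time. Run it for all $d!$ orders and all triples, and orient the skeleton by every accepted order. ∎

*Proof of Proposition 3.2.* The product of the conditional tables of the variables in $A$ is a probability kernel from $Z$ to $A$. By admissibility, $Z$ contains no descendant of $A$, so the kernel equals $P(a\mid\mathbf x_Z)$. The intervention deletes this factor, which gives (1).

If a neighbor set $Z'$ also satisfies (1), then $P(a\mid\mathbf x_Z)=P(a\mid\mathbf x_{Z'})$ for all arguments. A cluster $B\in Z\setminus Z'$ would then be independent of $A$ given $Z\setminus\{B\}$. This contradicts adjacency and cluster-faithfulness. The case $B\in Z'\setminus Z$ is symmetric, so $Z'=Z$.

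Finally, every DAG has a positive faithful distribution on binary variables (Meek, 1995b). So every set in $\mathcal Z(\mathcal J)$ is needed for some SCM. ∎

### A.3 Theorem 3.3 and Corollary 3.4

#### A.3.1 The OR Gadget

The gadget attaches to input variables $w_L,w_R$ and an output variable $w$. It has six private clusters:
$$U=\{u\},\quad V=\{v\},\quad K=\{k,k'\},\quad L=\{l,l'\},\quad R=\{r,r'\},\quad C=\{c,c'\}.$$
It has two states. The edges at its private variables are exactly the following.

| Present in | Edges |
|---|---|
| Both states | $w_L\to l'$; $\ w_R\to r'$; $\ u\to l',r',c,w$; $\ v\to l',r',c',k',w$; $\ l\to c$; $\ k\to w$ |
| State R | $r\to k,l,k'$; $\ k\to l$ |
| State L | $l\to k,r,k'$; $\ k\to r,k'$; $\ k'\to r$; $\ v\to r$ |

Both states give the same quotient skeleton. State R orders its triangle as $R,K,L$, and state L orders it as $L,K,R$.

**Lemma A.2.** *Let a partitioned DAG $G^R$ contain the gadget in state R, and let $G^L$ result from switching it to state L. Then $G^L$ is a DAG, every distribution Markov to $G^R$ is Markov to $G^L$, and $\operatorname{Dep}(G^L)=\operatorname{Dep}(G^R)$.*

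*Proof.* In $G^R$, the triangle $\{r,k,l\}$ has no outside parents, so reversing its three edges gives a Markov equivalent DAG. Add $l\to k'$, $k\to k'$, and $v\to r$. No cycle arises, because $k'$ is a sink and $v$ is a source.

Now $\operatorname{pa}(k')=\operatorname{pa}(r)\cup\{r\}$, so $r\to k'$ is a covered edge. Reversing it gives a Markov equivalent DAG (Chickering, 1995), namely $G^L$. This proves the first two claims and $\operatorname{Dep}(G^R)\subseteq\operatorname{Dep}(G^L)$.

For the converse, take a walk between two distinct clusters outside $T$ that is open given $T$ in $G^L$. Call $\{l,k,r,k',c\}$ the *core*. Its only edges to other variables are $u\to c$, $v\to k'$, $v\to r$, and $k\to w$. A *piece* is a maximal run of core vertices, together with the adjacent vertices of the walk. Each end of a piece is $u$, $v$, $w$, or an endpoint of the whole walk that lies in the core.

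We replace each piece by an open walk in $G^R$. The replacement has the same ends, except that a core endpoint of the whole walk may move within its cluster. At an end $w$, it keeps the arrowhead. Since $u$ and $v$ are sources in both graphs, the whole walk stays open.

*Case 1: one end is $v$.* If the other end is $v$, contract the piece to $v$. If it is $w$, use $v\to w$. If it is an endpoint in $L,R,K$, or $C$, use the edge from $v$ to $l',r',k'$, or $c'$, respectively.

Suppose the other end is $u$. The piece contains the sink $c$ in its interior, so $C\in T$. It uses the edge $l\to c$, so $L\notin T$. It also enters and leaves $\{k',r\}$, and in $G^L$ all edges between this set and its complement point into the set. So the piece has a collider there, and $K\in T$ or $R\in T$. If $R\in T$, use $v\to r'\leftarrow u$. Otherwise $K\in T$ and $R\notin T$, and we use
$$v\to k'\leftarrow r\to l\to c\leftarrow u.\tag{2}$$

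*Case 2: neither end is $v$.* If the run consists of $c$ alone, keep the piece. Otherwise assign to each end an *anchor* in $\{l,k,r\}$ and a *link*.

| End | Anchor | Link |
|---|---|---|
| $u$ | $l$ | $l\to c\leftarrow u$ |
| endpoint in $C$ | $l$ | $l\to c$ |
| $w$ | $k$ | $k\to w$ |
| endpoint in $L$, $K$, or $R$ | $l$, $k$, or $r$ | empty |

Each anchor's cluster is outside $T$. Indeed, in the first two rows the piece uses $l\to c$, in the third it uses $k\to w$, and in the fourth the cluster contains an endpoint. In the first row we also have $C\in T$.

Join the two links by the triangle edge between their anchors, or directly if the anchors coincide. Each nonempty link points out of its anchor, so no anchor is a collider. The replacement is open. ∎

#### A.3.2 Proof

*Construction.* By De Morgan's laws, $\varphi(x)=F_0(x,\neg x)$ for a monotone circuit $F_0$ of size $O(m)$. Treating $x$ and $\bar x$ as separate inputs, put
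$$F(x,\bar x)=F_0(x,\bar x)\wedge\bigwedge_i(x_i\vee\bar x_i).$$
Implement $F$ with binary OR gates and unary or binary AND gates, so that each wire feeds at most two gates. Attach to its output $o$ a binary tree of unary AND gates with leaves $o_1,\dots,o_n$. The total size is $O(m)$.

Build $G^*$ with one variable for each wire, as follows.

- **Inputs.** Create $B_i=\{b_i,b_i'\}$, $\bar B_i=\{\bar b_i,\bar b_i'\}$, and $M_i=\{m_i,m_i'\}$. The wires $x_i,\bar x_i$ are the variables $b_i',\bar b_i'$. Add the path $b_i\to m_i\to\bar b_i$, which is a connected component of $G^*$.
- **Gates.** Each output wire is a singleton cluster. For an OR gate, insert the gadget in state R. For an AND gate, the parents of its output are its inputs and a fresh singleton source.
- **Feedback.** The parents of $m_i'$ are $o_i$ and a fresh singleton source.

The graph is acyclic, because the circuit is acyclic and the variables $l',r',m_i'$ are sinks. Every variable has at most three parents. A cluster $L$ has six neighbors: $U,V,K,R,C$, and its input. All other clusters have at most five.

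*Parts 2 and 3.* Let $\varphi(\alpha)=1$, and evaluate the wires at $(\alpha,\neg\alpha)$. Obtain $G_\alpha$ by reversing the path $b_i\to m_i\to\bar b_i$ whenever $\alpha_i=0$, and by switching a gadget to state L whenever its left input is true. The path reversals preserve Markov equivalence. By Lemma A.2, $\operatorname{Dep}(G_\alpha)=\mathcal J$, and every distribution Markov to $G^*$ is Markov to $G_\alpha$. This gives part 3.

It remains to check admissibility. Call $L$ *selected* in state L, and $R$ *selected* in state R. List the clusters in five groups:

1. all clusters $U,V$ and the fresh sources;
2. the clusters of true wires in circuit order, with each OR output immediately preceded by its selected cluster and then its $K$;
3. the clusters $M_i$;
4. the clusters of false wires, arranged as in group 2;
5. the unselected clusters $L$ or $R$, followed by all clusters $C$.

A true AND gate has only true inputs, and the selected input of a true OR gate is true. Every $o_i$ is true. Each path through $M_i$ runs from a true literal to a false one. Hence every quotient edge points forward. So $G_\alpha$ is admissible, and $D(G_\alpha)$ encodes $\alpha$.

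*Part 1.* Let $D\in\mathcal M(\mathcal J)$. By part 2 and Lemma A.1(a), it has the skeleton constructed above.

A collider of $G^*$ whose two parents lie in nonadjacent clusters forces both cluster edges, by Lemma A.1(b). Apply this to $w_L\to l'\leftarrow u$, to $w_R\to r'\leftarrow u$, to $k\to w\leftarrow u$, and to the colliders formed with fresh sources. It follows that $D$ has edges

- from the inputs of each OR gate to its $L$ and $R$, and from its $K$ to its output;
- from the inputs of each AND gate to its output;
- from the cluster of $o_i$ to $M_i$.

In each gadget, (2) shows that $(U,V,\{C,K\})\in\mathcal J$. On the other hand, $(U,V,\{C\})\notin\mathcal J$. To see this, consider a trimmed open walk from $v$ in $G^*$. Since $u$ and $v$ are sources, its directed initial segment must end at a collider in $C$. The only descendant of $v$ in $C$ is $c'$, whose only neighbor is $v$. This contradicts trimming.

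By Lemma A.1(c), $K$ has a parent other than $V$. Its other neighbors are $L$, $R$, and the output, which is a child. Therefore
$$L\to K\quad\text{or}\quad R\to K\quad\text{in }D.\tag{3}$$

Let $\alpha_i$ indicate the edge $B_i\to M_i$, and let $\beta_i$ indicate $\bar B_i\to M_i$. By Lemma A.1(b), they are not both $1$. Call a wire *early* if its cluster equals, or is an ancestor in $D$ of, the cluster of $o$. We show by induction along the circuit that early wires are true at $(\alpha,\beta)$.

An early input is an ancestor of its $M_i$ through $o$ and $o_i$. By acyclicity it is a parent of $M_i$, so it is true. All inputs of an early AND gate are early. By (3), at least one input of an early OR gate is early. This completes the induction.

The wire $o$ is early, so $F(\alpha,\beta)=1$. Hence $\beta=\neg\alpha$ and $\varphi(\alpha)=1$, and $D$ encodes $\alpha$. ∎

*Proof of Corollary 3.4.* Given a formula $\psi$, take $\varphi=x_0\vee\psi$ with a new input $x_0$. We can construct $G_\alpha$ for an assignment with $\alpha_0=1$. Its edge $B_0\to M_0$ is undirected in the cluster CPDAG exactly when $\psi$ is satisfiable. This proves part 1.

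For part 2, take $\varphi=\psi$ and answer oracle queries by d-separation in $G^*$. Run the algorithm for its polynomial time bound, and check whether its output encodes a satisfying assignment. This decides satisfiability. ∎

### A.4 Theorem 3.5

*Proof.* For membership, guess $G'$ and check for all triples that the two d-separation tests agree.

For hardness, we reduce from deciding $\exists x\,\forall y\,\psi(x,y)$ for $\psi$ in disjunctive normal form, which is $\Sigma_2^p$-complete (Stockmeyer, 1976). Assume that no term repeats a variable. Add a new variable $x_0$ and the term $x_0$. Call $\alpha$ *good* if $\psi(\alpha,y)=1$ for all $y$. Every $\alpha$ with $\alpha_0=1$ is good, and the question is whether some good $\alpha$ has $\alpha_0=0$.

*Construction.* Take clusters $U,V,K,C$, clusters $B_i,M_i,\bar B_i$ for each $x_i$, and a cluster $Y_j$ for each $y_j$. Suppose a term $t$ has $y$-literals with indices $j_1<\dots<j_q$. Give it a *track*
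$$\tau_t=(N_t^0,Y_{j_1},N_t^1,\dots,Y_{j_q},N_t^q)$$
with new clusters $N_t^g$. Orient $N_t^{g-1}\to Y_{j_g}$. Orient $Y_{j_g}\leftarrow N_t^g$ for a positive literal, and $Y_{j_g}\to N_t^g$ for a negative one.

Declare the following cluster edges *fixed*:

- all track edges;
- the edges from $K$ to $C$, to every $M_i$ and $Y_j$, and to every $N_t^g$ with $g\ge1$;
- the edge to $N_t^0$ from $B_i$ or $\bar B_i$ whenever $t$ contains $x_i$ or $\neg x_i$, respectively.

Let $G_\alpha$ be the disjoint union of paths on fresh variables with these labels:

1. the paths through $B_i,M_i,\bar B_i$ that encode $\alpha$;
2. $K\to C\leftarrow U$, all paths $\tau_t\to C\leftarrow U$, and all paths $U\to N_t^g\leftarrow V$;
3. single edges from $V$ to $K$, $C$, and each $Y_j$;
4. $X\to X'\leftarrow E$ for each fixed edge $X\to X'$, each with a new cluster $E$;
5. for each term $t$, the path $V\to K\leftarrow\tau_t\to C\leftarrow U$ if $\alpha$ satisfies its $x$-literals, and otherwise only the edge $K\to N_t^0$ on the same variables.

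This graph is admissible, as the following order shows. Start with $U,V$ and the clusters $E$. Continue with the true literals, the $N_t^0$ that point to $K$, then $K$, the $M_i$, and the false literals. Next list the remaining $N$-clusters with no $Y$-parent. Then list $Y_1,Y_2,\dots$, each followed by its children, and finally $C$.

Consider a proper subpath of a long path of type 5. It either copies a subpath of type 2, or joins clusters that are adjacent for every $\alpha$, or joins $K$ to $U$. In the last case it is open only if $C\in T$, and then $K\to C\leftarrow U$ is open too. So only the triples $(U,V,T)$ can depend on $\alpha$.

Let $y_T$ indicate which $Y_j$ lie in $T$. Then
$$(U,V,T)\in\operatorname{Dep}(G_\alpha)\iff T\text{ contains an }N\text{-cluster, or }\bigl(K,C\in T\text{ and }\psi(\alpha,y_T)=1\bigr).$$
Thus all good assignments give the same set $\mathcal J$.

*Converse.* Let $D\in\mathcal M(\mathcal J)$, and let $\alpha_i$ indicate $B_i\to M_i$. We show that $\alpha$ is good. By Lemma A.1(b), $D$ contains the fixed edges and no collider $B_i\to M_i\leftarrow\bar B_i$.

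Fix $y$, and put $T=\{K,C\}\cup\{Y_j:y_j=1\}$. For a topological order of $D$, Theorem 3.1 gives a safe word explaining $(U,V,T)$. We may assume that $U,V$ occur only at its ends. It contains $K$ and $C$, since otherwise it would explain a triple outside $\mathcal J$.

Take a factor from $K$ to $C$ with neither letter inside. Consecutive letters of a safe word are adjacent, by Lemma A.1(a). Since $K$ is a peak, the second letter of the factor is a parent of $K$ other than $V$. It must be some $N_t^0$.

Any two distinct letters $X,X'$ of the word are the ends of a factor explaining $(X,X',T\setminus\{X,X'\})$. By safety, they occur on a common path of the construction. Apart from $U,V,K,C$, only the clusters of $\tau_t$ share a path with $N_t^0$ and also share one with $C$. So the interior of our factor stays in $\tau_t$.

These clusters induce a path in the skeleton, and only its last cluster is adjacent to $C$. The factor therefore contains $N_t^{g-1}Y_{j_g}N_t^g$ for every $g\ge1$. The middle position is a peak exactly when the literal is positive, and also exactly when $y_{j_g}=1$. So $y$ satisfies the $y$-literals of $t$.

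If $Q$ is the cluster of a literal of $t$ on $x_i$, then $Q\to N_t^0\to K\to M_i$ forces $Q\to M_i$. So $\alpha$ satisfies that literal. Hence $\psi(\alpha,y)=1$, and $\alpha$ is good.

The reduction outputs some $G_\alpha$ with $\alpha_0=1$, together with its edge $B_0\to M_0$. ∎

### A.5 Theorem 3.6

*Proof.* Given a formula $\psi$, apply Theorem 3.3 to $\varphi=x_0\vee\psi$. Set $A=\bar B_0$ and $y^\star=m_0$. Let $G^*$ have $N$ variables, all binary.

*The distribution.* Fix a dyadic $\delta$ with $0<\delta\le\min(\eta/2,1/4)$. On the component $b_0\to m_0\to\bar b_0$, let $b_0$ be uniform and let each edge flip its input with probability $\delta$. This law is faithful to the path. Choose every other free table entry independently and uniformly from $\{1,\dots,2^\kappa-1\}/2^\kappa$.

Each variable-level d-connection in these other components has a polynomial of degree at most $2N$ in the entries, whose nonvanishing implies the dependence. It can be chosen nonzero because faithful binary distributions exist (Meek, 1995b). It then vanishes with probability at most $2N/(2^\kappa-1)$ (Schwartz, 1980).

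There are at most $N^22^N$ such d-connections. So with $\kappa=N+O(\log N)$, the distribution $P$ is faithful to $G^*$ with probability at least $0.99$. Assume that it is. Its description has polynomial size, and d-separation in $G^*$ answers all oracle queries.

By Theorem 3.3, for every satisfying $\alpha$, an SCM with graph $G_\alpha$ generates $P$ and satisfies Assumption 2.1. None of its edges is vacuous. The only adjacencies absent from $G^*$ are $l\to k'$, $k\to k'$, and $v\to r$. Given the other parents of the head, their ends are d-connected in $G^*$ by $l\leftarrow r\to k'$, $k\leftarrow r\to k'$, and $v\to k'\leftarrow r$, respectively.

Run the learner on $P$.

*Unsatisfiable $\psi$.* Every member of the MEC encodes $\alpha_0=1$ and so contains $M_0\to A$. The instance is conflict-free. With probability at least $0.9$, the error is at most $(1-\varepsilon)/2-\eta$.

*Satisfiable $\psi$.* Take a satisfying $\alpha$ with $\alpha_0=0$. Both variables of $A$ are sources in $G_\alpha$, so intervening on $A$ equals conditioning on it. With probability at least $0.9$, the output is $\varepsilon$-fair in this SCM. Averaging over $\bar b_0'$ gives
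$$P(h=\bar b_0)=\tfrac12+\tfrac12\bigl[P(h=1\mid\bar b_0=1)-P(h=1\mid\bar b_0=0)\bigr]\le\tfrac{1+\varepsilon}{2}.$$
Since $P(m_0\ne\bar b_0)=\delta$, the error is at least $(1-\varepsilon)/2-\eta/2$.

Sampling from $P$ distinguishes the two error levels with probability $0.99$ in polynomial time. Thus NP ⊆ BPP, which implies NP = RP (Ko, 1982). ∎

### A.6 Theorem 3.7

*Proof.* Define a DAG $D$ on $U,V,A,Z_0,\dots,Z_{3n}$. It has the edges $Z_0\to U$, $Z_0\to A$, and $Z_{3n}\to V$. For $i=1,\dots,n$, it also has the edges of the two routes
$$\pi_i^0:\ Z_{3i-3}\to Z_{3i-2}\to Z_{3i-1}\to Z_{3i},\qquad \pi_i^1:\ Z_{3i-3}\to Z_{3i-1}\leftarrow Z_{3i-2}\to Z_{3i}.$$
Its maximum degree is four.

Let $H$ consist of three disjoint layers: a copy of $D-V$, a copy of $D-U$, and one isolated variable in each $Z_j$. Superscripts indicate layers, and $U=\{u\}$, $V=\{v\}$.

For $s\in\{0,1\}^n$, obtain $H_s$ by adding a path from $a^1$ to $v$. It starts with $a^1\leftarrow z_0^3$, follows $\pi_1^{s_1},\dots,\pi_n^{s_n}$ in layer 3, and ends with $z_{3n}^3\to v$. All these graphs have quotient $D$ and meet the stated bounds.

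Put $T_s=\{A\}\cup\{Z_{3i-1}:s_i=1\}$. We claim that
$$\operatorname{Dep}(H_s)=\operatorname{Dep}(H)\,\sqcup\,\{(U,V,T_s)\}.\tag{4}$$

In $H$, no path joins $u$ to $v$. In $H_s$, exactly one does. It visits every cluster, and its colliders are childless and lie precisely in the clusters of $T_s$. So it is d-connecting given $T$ exactly when $T=T_s$.

Now take a trimmed open walk in $H_s$ between any other pair of clusters. Every edge copies an edge of $D$. The walk can therefore be moved to layer 2 if it avoids $u$, or to layer 1 if it avoids $v$, and it stays open.

- If $U$ is not an end, each visit to $u$ is a detour $z_0^1\to u\leftarrow z_0^1$. We can delete it, since $z_0^1$ is a source.
- If the ends are $U$ and $Y\ne V$, the walk avoids $v$. To reach $v$, it would have to traverse the added path and hence visit $Y$ first.

In both cases the triple is in $\operatorname{Dep}(H)$. Since $H\subseteq H_s$, this proves (4).

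In $H$, reversing the covered edge $z_0\to a$ in layers 1 and 2 preserves all d-separations and admissibility. So the edge between $Z_0$ and $A$ is undirected in the cluster CPDAG of $H$.

For $H_s$, apply Lemma A.1(c) with $K=A$ and $T=T_s\setminus\{A\}$. Every member of the class gives $A$ a parent, which must be its only neighbor $Z_0$. So the edge is directed.

By (4), a test distinguishes $H$ from $H_s$ only if its conditioning set is $T_s$. Couple the runs on these two inputs with the same random bits. Their correct answers differ, so the run on $H$ must use $T_s$ with probability at least $1/3$. The $2^n$ sets $T_s$ are distinct, and summing over $s$ gives at least $2^n/3$ tests in expectation. ∎
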